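# Intersectional Fairness for Small Groups: Beating a Coin Flip Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle-efficient algorithms for intersectional fairness in reinforcement learning (RL) handle exponentially many groups. Their error, however, is additive in total reward, so they promise nothing to a group whose share of the population is below that error. We show that this limitation remains when the model is known and every group can be sampled directly. Take a uniform population, let the groups be all $k$-way intersections of its attributes, and let the agent make one binary decision in an MDP with deterministic transitions. A coin flip gives every group per-capita reward at least $1/2$. We prove that it is PSPACE-complete to distinguish the case in which no policy does better from the case in which some policy gives every group per-capita reward almost $1$. The uniformly random policy is likewise optimal at every horizon. In the one-decision MDPs, unconstrained RL is trivial for every reward function. We also characterize the oracles that suffice for protecting small groups: up to polynomial advice, they are exactly those that solve all of PSPACE. Finally, in the one-decision setting, we protect all but a $\delta$ fraction of the groups with no oracle, in time independent of their size.

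## 1 Introduction

A relief convoy choosing a route, or a hospital assigning its last bed, decides who is served and who is not. The people affected belong to many overlapping groups, and a policy can treat every broad group well while neglecting one of their intersections [Kearns et al., 2018]. Eaton et al. [2025] formulate this concern for RL. They ask for a policy maximizing the reward of the worst-off group in an exponentially large class. For intersections of Boolean attributes, they reduce the problem to an oracle for unconstrained RL and an oracle for optimizing over groups.

There are many intersections because intersections can be narrow. Under a uniform population, fixing $k$ attributes leaves a $2^{-k}$ fraction of the people. An additive guarantee says something about such a group only if the error is below $2^{-k}$, and the reduction then takes time exponential in $k$. The groups that motivate the problem are thus the ones to which the efficient guarantee does not apply.

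The usual explanation is statistical: a small group does not appear in a small sample. This explanation does not cover planning, where we have a simulator and can aim it at any group we like. Suppose that unconstrained RL is easy, that we can sample from each group, and that an auditor will name the group with the lowest per-capita reward. Can we then protect every intersection?

In this paper we show that, under standard complexity assumptions, we cannot even improve on acting at random. The constraints of overlapping small groups can force a policy for a single decision to encode the solution of an arbitrary long-horizon planning problem.

### 1.1 Our Results

We prove three main results. Throughout, $d$ is the number of attributes.

1. **The random policy is optimal among efficient ones.** Consider MDPs with deterministic transitions, $q$ binary decisions, and all $k$-way intersections as groups. In our instances, the uniformly random policy gives every group per-capita reward at least $2^{-q}$. For every $q\ge1$ and $\beta<1$, it is PSPACE-complete to distinguish minimax value $2^{-q}$ from minimax value at least $1-2^{-d^\beta}$. See Section 3.1.

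2. **A characterization of sufficient oracles.** We construct one-decision MDPs in which almost perfect fairness is feasible, but every policy that noticeably beats the coin computes a PSPACE-complete function. This holds however the policy was trained. Conversely, polynomial space suffices for general MDPs and groups. Hence polynomial-size policies that may query an oracle $O$ can protect small groups if and only if $\mathrm{PSPACE}\subseteq\mathrm P^O/\mathrm{poly}$. See Sections 3.2 and 3.3.

3. **Most small groups can be protected.** In the one-decision setting, all but a $\delta$ fraction of the groups can be brought within $\epsilon$ of the minimax value, with no oracle. For fixed $\epsilon$, the running time is quasi-polynomial in $1/\delta$ and independent of group size. We also show that the exponent $d^\beta$ in the first result cannot be raised to $\Omega(d)$ for one decision, unless the polynomial hierarchy (PH) collapses. See Section 3.4.

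Our construction also shows that it is PSPACE-hard to decide whether two succinctly described families of distributions can be told apart by any statistical test (Corollary 3.5).

### 1.2 Related Work

#### 1.2.1 Fair and Constrained Learning

Martinez et al. [2020] and Diana et al. [2021] study minimax fairness over explicitly listed groups. Work on rich group classes weights violations by group mass or assumes a minimum mass [Kearns et al., 2018; Hébert-Johnson et al., 2018]. This includes the recent sample-optimal, oracle-efficient learner of Okoroafor [2026]. Miryoosefi et al. [2019] and Sengupta et al. [2026] reduce RL with explicitly listed constraints to unconstrained RL. Our starting point is the model of Eaton et al. [2025]. We do not contradict their additive guarantees. We ask whether those guarantees can hold per capita.

#### 1.2.2 Succinct Games and Linear Programs

Fortnow et al. [2008] show that additive approximation of succinct zero-sum games lies in PH. They place multiplicative approximation in PSPACE and give evidence that it is harder. Planning in succinct MDPs is PSPACE-hard, even approximately [Papadimitriou, 1985; Condon et al., 1997], but there the hardness comes from a long horizon.

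Two hardness results are closest to ours. Approximating the no-signaling value of a two-prover game, which is an exponentially large linear program, is PSPACE-complete [Ito et al., 2009; Ito, 2010]. Kitaev and Watrous [2000] parallelize interactive proofs by checking adjacent snapshots and then repeating the check. This makes it PSPACE-hard to tell whether two quantum channels have close images. Our construction also checks adjacent snapshots and takes a product, and Corollary 3.5 shows that the close-images problem is already hard for classical channels. What we add is the optimal gap with only two actions, for a fixed and natural family of constraints.

#### 1.2.3 Techniques

Amplifying a test against a convex family of distributions by taking products goes back to Le Cam [1973]. Our policy-size bound uses the hybrid argument [Yao, 1982] and the minimax argument from the hard-core lemma [Impagliazzo, 1995]. Our upper bounds adapt standard tools: multiplicative weights [Freund and Schapire, 1999], its capped variant [Barak et al., 2009], and local simulation of parallel algorithms [Parnas and Ron, 2007].

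## 2 Model and Preliminaries

We consider finite episodic MDPs with horizon $H$ and rewards $r(s,a)\in[0,1]$. A group is a Boolean function $g$ of the features of a state, and it receives
$$V^g(\pi)=\mathbb E_\pi\Big[\sum_{h=0}^{H-1}r(s_h,a_h)\,g(s_h)\Big].$$
Policies may be randomized, and we count a mixture of policies as a policy. Each group has a positive integer scale $\kappa_g$ such that its *per-capita reward* $U^g(\pi)=\kappa_gV^g(\pi)$ is at most $1$ for every $\pi$. For a class $\mathcal G$, put
$$\mathrm{val}(\pi)=\min_{g\in\mathcal G}U^g(\pi),\qquad \mathrm{OPT}=\max_\pi\mathrm{val}(\pi).$$

In a *succinct instance*, states, actions and group names are bit strings, and $H$ is given in unary. Circuits compute the initial and transition probabilities, rewards, scales and group memberships, with all numbers written in binary.

Our lower bounds use a much narrower setting. Individuals are the points of $\{0,1\}^d$. The class $\mathcal G_k$ consists of all conjunctions of $k$ literals on distinct attributes, that is, all subcubes of dimension $d-k$. Every such group has scale $2^k$. Since the scale is common to all groups, maximizing $\mathrm{val}$ is exactly the minimax problem of Eaton et al. [2025].

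**Definition 2.1 (Allocation MDP).** An allocation MDP of order $q$ is given by circuits for commuting involutions $\iota_1,\dots,\iota_q$ of $\{0,1\}^d$. Each individual is either *uncontested*, meaning fixed by all of them, or *contested*, meaning that its orbit has size $2^q$.

- The states are pairs $(h,x)$ with $0\le h\le q$, and the features of $(h,x)$ are $x$.
- An episode starts at $(0,x)$ for a uniform $x$.
- At $(h-1,x)$, the agent moves either to $(h,x)$ or to $(h,\iota_hx)$.
- The only reward is at $(q,x)$. It is $1$ if $x$ is uncontested and $2^{-q}$ otherwise.

A *pair MDP* is an allocation MDP of order $1$.

Define the *share* $p_\pi(x)$ to be $2^d$ times the expected reward collected at $(q,x)$. An uncontested individual has share $1$. The share of a contested individual is the probability of ending there, given a uniform start in its orbit. Shares therefore sum to $1$ over each orbit, and
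$$U^g(\pi)=\mathbb E_{x\in g}[p_\pi(x)].$$
In effect, each orbit has one good to give to one of its members. Any choice of one winner per orbit is realized by a deterministic Markov policy. The uniformly random policy splits every good equally, so $2^{-q}\le\mathrm{OPT}\le1$.

### 2.1 Oracles

In a pair MDP, an exactly optimal action for any reward function can be found with a constant number of reward evaluations. Optimizing over $\mathcal G_k$ on a weighted list of states needs only an NP oracle. We can estimate $U^g(\pi)$ by sampling members of $g$, however small $g$ is. Finding a group of nearly minimum per-capita reward under a given policy circuit is a task in PH. The next definition allows all of these resources and more.

**Definition 2.2 ($O$-policy).** For a language $O$, an $O$-policy of size $S$ is a policy whose actions are computed by a randomized circuit of size $S$ with oracle gates for $O$.

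We place no restriction on how the circuit is found. A lower bound on $S$ thus applies to algorithms with arbitrary oracles during training and access to $O$ during deployment.

### 2.2 Games Against Nature

Let $\mathrm{Acc}(z,a,u)\in\{0,1\}$ be a circuit with input $z\in\{0,1\}^N$, moves $a\in\{0,1\}^\ell$ and coins $u\in\{0,1\}^\ell$. Play proceeds in the order $a_1,u_1,\dots,a_\ell,u_\ell$. The values of the game are $v_\ell=\mathrm{Acc}$ and
$$v_{h-1}(z,a_{1:h-1},u_{1:h-1})=\max_{a_h}\ \mathbb E_{u_h}\,v_h(z,a_{1:h},u_{1:h}).$$

**Fact 2.3** [Lund et al., 1992; Shamir, 1992]. *For every $L\in\mathrm{PSPACE}$, one can construct in time $\mathrm{poly}(N)$ a game such that $v_0(z)=1$ for $z\in L$ and $v_0(z)\le1/2$ for $z\notin L$.*

This is the public-coin interactive proof for PSPACE, which has perfect completeness, padded with ignored bits so that moves and coins alternate.

## 3 Theoretical Results and Algorithms

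We first turn a game against nature into an allocation MDP. We then use the same construction to bound the size of fair policies. The last two subsections give the upper bounds. Longer proofs are in the appendix.

### 3.1 Approximating the Minimax Value

**Theorem 3.1 (Optimality of the Random Policy).** *Fix $q\ge1$ and $\beta\in(0,1)$. Given an allocation MDP of order $q$ on $d\ge2$ attributes and a width $k$, it is PSPACE-complete to distinguish the following cases for the class $\mathcal G_k$:*

1. *$\mathrm{OPT}=2^{-q}$, so the uniformly random policy is minimax optimal.*
2. *Some deterministic Markov policy has $\mathrm{val}(\pi)\ge1-2^{-d^\beta}$.*

The construction has three steps.

**Tiles.** Fix a game, and append to $u$ two spare bits that the game ignores. The set of *contexts* is
$$\Omega=\{(z,h,a_{1:h},u):\ 0\le h\le\ell,\ u\in\{0,1\}^{\ell+2}\}.$$
We call $h$ the *layer* of a context. A *tile* is a set of four contexts of one of the following forms.

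- **Level $0$.** Fix $z$ and $u_{1:\ell}$. Take the layer-$0$ contexts obtained by varying the spare bits.
- **Level $i$, for $1\le i\le\ell$.** Fix $z$, $a_{1:i}$, and every bit of $u$ except $u_i$. Take $(z,i-1,a_{1:i-1},u)$ and $(z,i,a_{1:i},u)$ for both values of $u_i$.
- **Level $\ell+1$.** Fix an accepting triple $(z,a,u_{1:\ell})$. Take the layer-$\ell$ contexts obtained by varying the spare bits.

The *color* of a tile is its level modulo $2$. Put $\gamma=1/(8\ell+8)$.

**Lemma 3.2 (Tiling or Separation).**

*(a) If $v_0(z)=1$ for some $z$, then some nonempty $Y\subseteq\Omega$ can be partitioned into tiles of color $0$ and also into tiles of color $1$.*

*(b) If $v_0(z)\le3/4$ for every $z$, then there is $f:\Omega\to[-1,1]$ such that every tile $F$ of color $b$ satisfies $(-1)^b\,\mathbb E_{\omega\in F}f(\omega)\ge\gamma$.*

*Proof.* See Appendix A.1. ∎

**Attributes.** We next encode each context twice, once for each color, so that tiles become subcubes.

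**Lemma 3.3 (Encoding).** *There are an integer $n=O(N+\ell)$ with $n\ge2\ell+2$ and injections $\phi_0,\phi_1:\Omega\to\{0,1\}^n$ with disjoint images that have the following properties. The maps can be computed and inverted, and their images recognized, in polynomial time. The subcubes of dimension at least $2$ contained in $\phi_b(\Omega)$ are exactly the sets $\phi_b(F)$ for tiles $F$ of color $b$.*

*Proof.* See Appendix A.2. ∎

**The MDP.** For an integer $m\ge1$, an individual is a $q\times m$ array of $n$-bit blocks. Set
$$d=qmn,\qquad k=d-2qm.$$
A row *has color $b$* if all its blocks lie in $\phi_b(\Omega)$. It then encodes a tuple in $\Omega^m$. An individual is contested if every row has a color. On contested individuals, $\iota_i$ re-encodes the tuple in row $i$ in the other color. It fixes everyone else. This defines an allocation MDP of order $q$.

The class $\mathcal G_k$ contains the products of encoded tiles. It also contains a vast number of other subcubes, and part (b) of the next lemma must protect those as well.

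**Lemma 3.4 (Gap).**

*(a) If $v_0(z)=1$ for some $z$, then $\mathrm{OPT}=2^{-q}$.*

*(b) If $v_0(z)\le3/4$ for every $z$, then some deterministic Markov policy satisfies*
$$\mathrm{val}(\pi)\ge1-q2^q\exp\!\big(-m/(128n^2)\big).$$

*Proof.* See Appendix A.3. ∎

*Proof of Theorem 3.1.* Let $L\in\mathrm{PSPACE}$. Given an input, hard-wire it into the game of Fact 2.3, so that $z$ is now the empty string. Take
$$m=\big\lceil(384qn^3)^{1/(1-\beta)}\big\rceil. \tag{1}$$
Then $m/(128n^2)\ge3qn\,m^\beta\ge d^\beta+2q$, so the error in Lemma 3.4(b) is at most $2^{-d^\beta}$. Inputs in $L$ give case 1, and all other inputs give case 2. The reduction takes time polynomial in $q$ and the input length. Membership in PSPACE follows from Theorem 3.8. ∎

Deciding whether two samplable distributions are close or far is complete for statistical zero knowledge, and so lies in PH [Sahai and Vadhan, 2003]. For two families of distributions we obtain the following.

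**Corollary 3.5 (Composite Hypothesis Testing).** *Let two families of distributions be given by randomized circuits that take a parameter as input, and let $s$ be given in unary. It is PSPACE-hard to distinguish the following cases:*

1. *A mixture of the first family equals a mixture of the second.*
2. *Some test identifies the family from one sample, with error at most $2^{-s}$ under every member of either family.*

*Proof.* Use the same game. Family $b$ consists of the uniform distributions on products of $m$ tiles of color $b$. In case (a) of Lemma 3.2, the uniform distribution on $Y^m$ is a mixture of either family. In case (b), the sign of $\sum_jf(\omega_j)$ errs with probability at most $e^{-m\gamma^2/2}$ by Hoeffding's inequality. Take $m=2s/\gamma^2$. ∎

### 3.2 The Size of Fair Policies

One might hope to pay for fairness once, with powerful oracles during training, and then deploy a cheap policy. The next theorem shows that the difficulty lies in the policy itself.

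**Theorem 3.6 (Fair Policies Compute PSPACE).** *Let $L\in\mathrm{PSPACE}$ and $\beta\in(0,1)$. In time $\mathrm{poly}(N)$ one can construct a pair MDP $\mathcal M_N$ and a width $k$ such that:*

1. *$\mathrm{OPT}\ge1-2^{-d^\beta}$.*
2. *For every oracle $O$ and every $\epsilon>0$, an $O$-policy of size $S$ with $\mathrm{val}(\pi)\ge1/2+\epsilon$ yields a deterministic circuit with $O$-gates, of size $S\cdot\mathrm{poly}(N/\epsilon)$, that decides $L$ on all inputs of length $N$.*

*Proof.* See Appendix A.4. ∎

When $k=O(\log d)$, groups have inverse-polynomial mass, and additive guarantees are enough. Under a quantitative hardness assumption, polylogarithmic width is already too much.

**Corollary 3.7 (Polylogarithmic Width).** *Suppose some language in PSPACE requires circuits with $O$-gates of size $2^{N^{\Omega(1)}}$. Then there are pair MDPs of description size $\mathrm{poly}(d)$, with $k=(\log d)^{O(1)}$ and $\mathrm{OPT}=1-o(1)$, in which every $O$-policy of value at least $0.51$ has size $d^{\omega(1)}$.*

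*Proof.* By Theorem 3.6, such policies for $\mathcal M_N$ need size $2^{N^c}$ for some $c>0$. Add attributes that the involution ignores and preserves, until $d=\lceil2^{N^{c/2}}\rceil$. Under an old policy, the per-capita reward of a new group is an average over old groups, so OPT does not decrease. A new policy gives an old policy of at least the same value, by drawing the added attributes at random. ∎

### 3.3 Large State Space MDPs with General Groups

**Theorem 3.8 (Polynomial Space Suffices).** *For every succinct instance and $\epsilon\in(0,1)$, there is a uniform mixture $\pi$ of $O(\log(2|\mathcal G|)/\epsilon^2)$ deterministic Markov policies with $\mathrm{val}(\pi)\ge\mathrm{OPT}-\epsilon$. Its actions and its value can be computed in space polynomial in the instance size and $1/\epsilon$.*

*Proof.* See Appendix A.5. ∎

The proof runs the usual game between a learner and a regulator for polynomially many rounds. Each round's reward is defined by evaluating all earlier policies on all groups. Theorem 3.6 shows that this nesting cannot in general be compiled into a small policy.

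**Corollary 3.9 (Which Oracles Suffice).** *For any oracle $O$, the following are equivalent.*

1. *Every pair MDP with groups $\mathcal G_k$ and $\mathrm{OPT}\ge0.99$ has a polynomial-size $O$-policy whose value exceeds $1/2$ by an inverse polynomial in the instance size.*
2. *Every succinct instance has an $O$-policy of value at least $\mathrm{OPT}-\epsilon$, of size polynomial in the instance size and $1/\epsilon$.*
3. *$\mathrm{PSPACE}\subseteq\mathrm P^O/\mathrm{poly}$.*

*Proof.* Theorem 3.6 gives $1\Rightarrow3$, Theorem 3.8 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. ∎

If $O\in\mathrm{PH}$, condition 3 implies $\mathrm{PSPACE}=\mathrm{PH}$, because one can guess a circuit for the winning strategy in Fact 2.3 and test it on random coins. So the learning, optimization and auditing oracles of Section 2.1 are insufficient unless PH collapses.

On the other hand, a game against nature is an unconstrained MDP. By Fact 2.3, an oracle that approximates the optimal values of arbitrary long-horizon succinct MDPs does suffice. Protecting small groups therefore reduces to unconstrained RL, but the reduction needs MDPs much harder than the one we started with.

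### 3.4 Relaxed Requirements

Our lower bounds require every group to be protected. If we may give up a small fraction of the groups, their size stops mattering.

**Theorem 3.10 (Most Groups).** *Given a pair MDP, a width $k$, and $\epsilon,\delta\in(0,1/2)$, Algorithm 1 returns, with probability at least $2/3$, a policy $\pi$ with $U^g(\pi)\ge\mathrm{OPT}-\epsilon$ for all but a $\delta$ fraction of $g\in\mathcal G_k$. Neither the algorithm nor the policy uses an oracle. Both run in time polynomial in the instance size, multiplied by*
$$\exp\!\Big(O\big(\epsilon^{-2}\log\tfrac1\delta\,\log\tfrac1{\epsilon\delta}\big)\Big).$$

> **Algorithm 1: Local Capped Weights**
>
> Set $\eta=\epsilon/8$ and $T=\lceil\ln(1/\delta)/\eta^2\rceil$. Expectations are over a uniform $g\in\mathcal G_k$.
>
> For $t=1,\dots,T$:
>
> 1. Define $w_t^\tau(g)=\min\{1/\delta,\ \exp(\tau-\eta\sum_{t'<t}U^g(\pi_{t'}))\}$.
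> 2. By sampling, find $\tau$ such that $\hat w_t=w_t^\tau$ satisfies $|\mathbb E\hat w_t-1|\le\eta$.
> 3. Let $W_t(x)=\mathbb E[\hat w_t(g)\mid x\in g]$.
> 4. Define $\pi_t$ as follows. Starting at $x$, estimate $W_t(x)$ and $W_t(\iota_1x)$ to within $\eta$, with failure probability at most $\eta\delta$. Serve the individual with the larger estimate.
>
> Return the uniform mixture of $\pi_1,\dots,\pi_T$.

*Proof.* See Appendix A.6. ∎

Under the assumption of Corollary 3.7, policy size $\exp(\log^{\Omega(1)}(1/\delta))$ is necessary. To see this, take $\delta=4^{-d}<1/|\mathcal G_k|$ in Theorem 3.6.

A second relaxation is to promise that the optimum is exponentially close to $1$. The next statement shows that the exponent $d^\beta$ in Theorem 3.6, and in Theorem 3.1 with $q=1$, cannot be made linear unless PH collapses.

**Proposition 3.11 (Nearly Perfect Instances).** *For all constants $c,\epsilon\in(0,1)$ there is $O\in\mathrm{PH}$ with the following property. Given a pair MDP with groups $\mathcal G_k$, sufficiently large $d$, and $\mathrm{OPT}\ge1-2^{-cd}$, one can construct in polynomial time an $O$-policy of value at least $1-3\epsilon$.*

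*Proof.* See Appendix A.7. ∎

## 4 Conclusion and Future Work

Guarantees for intersectional fairness usually weaken as groups get smaller. We have shown that this has a computational cause that survives unlimited data. Making one binary decision fairly for all $k$-way intersections is as hard as solving arbitrary long-horizon succinct MDPs, even if the goal is only to beat a coin flip and almost perfect fairness is feasible. For that same decision, protecting most of the intersections is tractable.

**Limitations and Future Work.** Our lower bounds are worst-case, and their algorithmic consequences rest on complexity assumptions. They leave a gap between logarithmic width, where additive methods work, and polylogarithmic width, where Corollary 3.7 applies. Theorem 3.10 is proved only for pair M\-DPs. It would be useful to extend it to long horizons, and to find conditions on realistic populations that rule out the long chains of conflict in our construction.

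## References

- B. Barak, M. Hardt, S. Kale. The uniform hardcore lemma via approximate Bregman projections. SODA, 2009.
- A. Condon, J. Feigenbaum, C. Lund, P. Shor. Random debaters and the hardness of approximating stochastic functions. SIAM J. Comput., 1997.
- E. Diana, W. Gill, M. Kearns, K. Kenthapadi, A. Roth. Minimax group fairness: algorithms and experiments. AIES, 2021.
- E. Eaton, M. Hussing, M. Kearns, A. Roth, S. Sengupta, J. Sorrell. Intersectional fairness in reinforcement learning with large state and constraint spaces. arXiv:2502.11828, 2025.
- L. Fortnow, R. Impagliazzo, V. Kabanets, C. Umans. On the complexity of succinct zero-sum games. Computational Complexity, 2008.
- Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. Games and Economic Behavior, 1999.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
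- R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS, 1995.
- T. Ito. Polynomial-space approximation of no-signaling provers. ICALP, 2010.
- T. Ito, H. Kobayashi, K. Matsumoto. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. CCC, 2009.
- M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. ICML, 2018.
- A. Kitaev, J. Watrous. Parallelization, amplification, and exponential time simulation of quantum interactive proof systems. STOC, 2000.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. Annals of Statistics, 1973.
- C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. JACM, 1992.
- N. Martinez, M. Bertran, G. Sapiro. Minimax Pareto fairness: a multi objective perspective. ICML, 2020.
- S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, R. Schapire. Reinforcement learning with convex constraints. NeurIPS, 2019.
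- P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.
- C. Papadimitriou. Games against nature. JCSS, 1985.
- M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. Theoretical Computer Science, 2007.
- A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. JACM, 2003.
- S. Sengupta, G. Liu, O. Gottesman, J. Durham, M. Kearns, A. Roth, M. Caldara. Multi-objective reinforcement learning for large-scale tote allocation in human-robot collaborative fulfillment centers. arXiv:2602.24182, 2026.
- S. Shalev-Shwartz. Online learning and online convex optimization. Foundations and Trends in Machine Learning, 2012.
- A. Shamir. IP = PSPACE. JACM, 1992.
- L. Stockmeyer. On approximation algorithms for #P. SIAM J. Comput., 1985.
- A. Yao. Theory and applications of trapdoor functions. FOCS, 1982.

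## A Appendix

### A.1 Proof of Lemma 3.2

**Part (a).** Fix such a $z$ and a deterministic strategy that always wins. Its moves $a_{1:h}(u)$ depend only on $u_{1:h-1}$. Let
$$Y=\{(z,h,a_{1:h}(u),u):\ 0\le h\le\ell,\ u\in\{0,1\}^{\ell+2}\}.$$
For $1\le i\le\ell$, flipping $u_i$ does not change $a_{1:i}(u)$. So level-$i$ tiles partition the union of layers $i-1$ and $i$ of $Y$. Level-$0$ tiles partition layer $0$. Because the strategy always wins, level-$(\ell+1)$ tiles partition layer $\ell$.

Each context of $Y$ in layer $h$ is thus covered once at level $h$ and once at level $h+1$. These levels have different colors, which gives the two partitions.

**Part (b).** For $\omega=(z,h,a_{1:h},u)$, define
$$\Phi(\omega)=\tfrac34-v_h(z,a_{1:h},u_{1:h})+(2h+1)\gamma,\qquad f(\omega)=(-1)^h\Phi(\omega).$$
Since $(2\ell+2)\gamma=1/4$, we have $|f|\le1$.

On a level-$0$ tile, $f=3/4-v_0+\gamma\ge\gamma$.

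On a level-$i$ tile $F$ with $1\le i\le\ell$, the definition of $v_{i-1}$ gives
$$(-1)^i\,\mathbb E_Ff=\tfrac12\big(v_{i-1}-\mathbb E_{u_i}v_i+2\gamma\big)\ge\gamma .$$

On a level-$(\ell+1)$ tile we have $v_\ell=1$, so $(-1)^{\ell+1}f=1/4-(2\ell+1)\gamma=\gamma$. ∎

### A.2 Proof of Lemma 3.3

Given $\omega=(z,h,a_{1:h},u)$ and a color $b$, let $i$ be the element of $\{h,h+1\}$ congruent to $b$ modulo $2$. The string $\phi_b(\omega)$ consists of a *name* $(z,i,a',u')$, the parity bit of the name, and a three-bit *position*. The fields of the name have fixed widths, with $a'$ padded by zeros to length $\ell$.

| Case | $a'$ | $u'$ | Position |
|---|---|---|---|
| $1\le i\le\ell$ and $h=i-1$ | $a_{1:i-1}$ | $u$ with $u_i$ zeroed | $(u_i,0,0)$ |
| $1\le i\le\ell$ and $h=i$ | $a_{1:i-1}$ | $u$ with $u_i$ zeroed | $(u_i,a_i,1-a_i)$ |
| $i=0$, or $i=\ell+1$ and $\mathrm{Acc}=1$ | $a_{1:h}$ | $u$ with spare bits zeroed | $(u_{\ell+1},u_{\ell+2},0)$ |
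| $i=\ell+1$ and $\mathrm{Acc}=0$ | $a_{1:\ell}$ | $u$ | $(0,0,0)$ |

The name and position efficiently determine both $\omega$ and $b$. The length is $n=N+2\ell+\lceil\log_2(\ell+2)\rceil+6$.

Because of the parity bit, encodings with different names have Hamming distance at least $2$. A subcube is connected, so all points of a subcube inside $\phi_b(\Omega)$ share one name.

For a name with $1\le i\le\ell$, the positions that occur form the set $\{0,1\}\times\{00,01,10\}$. Its only subcubes of dimension at least $2$ are $\{0,1\}\times\{00,01\}$ and $\{0,1\}\times\{00,10\}$. These are the two tiles corresponding to the two values of $a_i$. A name from the third row of the table carries exactly one tile. A name from the fourth row carries a single point. Every tile of color $b$ appears in this list. ∎

### A.3 Proof of Lemma 3.4

A member of $\mathcal G_k$ is a product of $qm$ subcubes of $\{0,1\}^n$, one per block, whose dimensions sum to $2qm$.

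**Part (a).** Take $Y$ from Lemma 3.2(a). For $\mathbf b\in\{0,1\}^q$, let $X_{\mathbf b}$ be the set of individuals whose $i$-th row lies in $\phi_{b_i}(Y)^m$ for every $i$. These sets are disjoint. Each is partitioned by products of encoded tiles, and these products belong to $\mathcal G_k$.

The union of the sets $X_{\mathbf b}$ is a nonempty union of contested orbits. Its average share is therefore $2^{-q}$ under every policy. So some group in the partition has $U^g\le2^{-q}$. The uniformly random policy attains this bound.

**Part (b).** Take $f$ from Lemma 3.2(b), and put $\theta=1/(16n)$. Since $n\ge2\ell+2$, we have $\gamma\ge1/(4n)\ge\theta$. On blocks $\xi\in\{0,1\}^n$, define
$$I_b(\xi)=\mathbf 1\{\xi\in\phi_b(\Omega)\},\qquad J_b(\xi)=\begin{cases}\exp\!\big(-\theta(-1)^bf(\omega)\big)&\text{if }\xi=\phi_b(\omega),\\0&\text{if }\xi\notin\phi_b(\Omega).\end{cases}$$
We claim that every subcube $C\subseteq\{0,1\}^n$, of any dimension $D$, satisfies
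$$\mathbb E_CI_b\le e^{2\theta(2-D)},\qquad\mathbb E_CJ_b\le e^{2\theta(2-D)-\theta\gamma/2}.\tag{2}$$
There are three cases.

- *Suppose $D\le1$.* Both expectations are at most $e^\theta$, and both right-hand sides are at least $e^{3\theta/2}$.
- *Suppose $C=\phi_b(F)$ for a tile $F$ of color $b$.* Then $D=2$, and the first inequality is an equality. Hoeffding's lemma and Lemma 3.2(b) give $\mathbb E_CJ_b\le e^{-\theta\gamma+\theta^2/2}\le e^{-\theta\gamma/2}$.
- *Otherwise,* at least one eighth of $C$ lies outside $\phi_b(\Omega)$. For $D=2$ this follows directly from Lemma 3.3. For $D\ge3$, partition $C$ into three-dimensional subcubes and apply that lemma to each. Both expectations are then at most
$$\tfrac78e^\theta\le e^{\theta-1/8}=e^{\theta-2\theta n}\le e^{\theta-2\theta D},$$
which is below both right-hand sides.

This proves (2).

We now define the policy. All members of a contested orbit encode the same array $(\omega_{ij})$ of contexts. Serve the member whose $i$-th row has color $0$ exactly when $\sum_jf(\omega_{ij})\ge0$.

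Suppose a contested individual $x$, with row colors $\mathbf b$, is not served. Then some row $i$ has $(-1)^{b_i}\sum_jf(\omega_{ij})\le0$, so $\prod_jJ_{b_i}(x_{ij})\ge1$. Hence every individual, contested or not, satisfies
$$1-p_\pi(x)\le\sum_{\mathbf b\in\{0,1\}^q}\ \sum_{i=1}^q\ \Big(\prod_jJ_{b_i}(x_{ij})\Big)\prod_{i'\ne i}\prod_jI_{b_{i'}}(x_{i'j}).$$

Let $g=\prod_{i,j}C_{ij}$ be any member of $\mathcal G_k$. The blocks of a uniform $x\in g$ are independent, so we may apply (2) to each block. Since $\sum_{i,j}(2-\dim C_{ij})=0$, the dimension terms cancel. This leaves
$$1-U^g(\pi)\le q2^qe^{-m\theta\gamma/2}\le q2^qe^{-m/(128n^2)}.$$
∎

### A.4 Proof of Theorem 3.6

**The instance.** Write $L(z)\in\{0,1\}$ for membership in $L$. Consider the following game on inputs $z\in\{0,1\}^N$. The move $a_1$ is ignored. If $u_1=1$, play the game of Fact 2.3 for $L$. If $u_1=0$, play the game for its complement. Pad both to a common length, so that $\ell\ge2$.

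The value after the first coin is $1$ if $u_1=L(z)$, and at most $1/2$ otherwise. Thus $v_0(z)\le3/4$ for every $z$. Let $\mathcal M_N$ be the resulting MDP with $q=1$ and $m$ as in (1). Lemma 3.4(b) proves the first claim.

Now suppose $\mathrm{val}(\pi)\ge1/2+\epsilon$. For $\boldsymbol\omega\in\Omega^m$, let $p(\boldsymbol\omega)$ be the share of the individual that encodes $\boldsymbol\omega$ in color $1$. Its partner has share $1-p(\boldsymbol\omega)$.

**Two mixtures of tiles.** For each $z$, fix a deterministic strategy that plays $a_1=0$ and always wins when $u_1=L(z)$. Let $\nu$ be any distribution on inputs.

Let $\lambda_h$ be the law of the strategy's layer-$h$ context when $z\sim\nu$ and $u$ is uniform. Let $\lambda_h^*$ be the same law with $u_1$ set to $L(z)$. As in Appendix A.1, each of the following is a mixture of uniform distributions on tiles of the indicated level:

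- $\lambda_0$, at level $0$;
- $\frac12(\lambda_0+\lambda_1)$, at level $1$;
- $\frac12(\lambda_{i-1}^*+\lambda_i^*)$, at level $i$, for $2\le i\le\ell$;
- $\lambda_\ell^*$, at level $\ell+1$.

Collecting the even levels and the odd levels, we find that
$$P_0=\frac{\lambda_0+\lambda_1^*+\sum_{h=2}^{\ell}\lambda_h^*}{\ell+1},\qquad P_1=\frac{\lambda_0+\lambda_1+\sum_{h=2}^{\ell}\lambda_h^*}{\ell+1}$$
are mixtures of tiles of colors $0$ and $1$ respectively. Encoded in color $b$, the product $P_b^{\otimes m}$ is therefore a mixture of uniform distributions on groups. Our assumption on $\pi$ gives
$$\mathbb E_{P_1^{\otimes m}}\,p\ge\tfrac12+\epsilon,\qquad\mathbb E_{P_0^{\otimes m}}\,p\le\tfrac12-\epsilon .$$

**A weak predictor.** Change the coordinates from $P_0$ to $P_1$ one at a time. For some coordinate $j$ and some fixed values of the other coordinates, the restriction $\tilde p$ of $p$ satisfies $\mathbb E_{P_1}\tilde p-\mathbb E_{P_0}\tilde p\ge2\epsilon/m$. The two mixtures differ only in layer $1$, so
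$$\mathbb E_{\lambda_1}\tilde p-\mathbb E_{\lambda_1^*}\tilde p\ge2\epsilon/m .$$
By averaging, this remains true for some fixed value of $u_{2:\ell+2}$.

Call a choice of $j$, of the other coordinates, and of $u_{2:\ell+2}$ a *probe*. For a probe $e$, let $\psi_e(z,c)$ be the value of $p$ when coordinate $j$ is the layer-$1$ context with input $z$, move $a_1=0$, and coins $(c,u_{2:\ell+2})$. The first coin is uniform under $\lambda_1$ and equals $L(z)$ under $\lambda_1^*$. We have thus shown that for every $\nu$, some probe satisfies
$$\mathbb E_{z\sim\nu}\Big[(2L(z)-1)\big(\psi_e(z,0)-\psi_e(z,1)\big)\Big]\ge4\epsilon/m .$$

**A worst-case circuit.** There are finitely many probes. By von Neumann's minimax theorem, some distribution over probes achieves advantage $4\epsilon/m$ for every $z$ simultaneously.

We can sample a bit with mean $\psi_e(z,c)$ using one run of $\pi$. Start at a random member of the relevant pair, and record whether the color-$1$ member is served. Draw $O((N+1)m^2/\epsilon^2)$ independent probes, sample both bits for each, and output the sign of the sum of their differences.

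By Hoeffding's inequality, the error probability is below $2^{-N}$ for each $z$. Some fixed choice of the probes and all random bits is therefore correct on every input. Hard-wiring this choice gives the required circuit. ∎

### A.5 Proof of Theorem 3.8

Let $\eta\in[\epsilon/4,\epsilon/2]$ be a power of two, and put $T=\lceil\ln(2|\mathcal G|)/\eta^2\rceil$. Define
$$w_t(g)=\prod_{t'<t}\big(1-\eta U^g(\pi_{t'})\big).$$
Let $\pi_t$ be the optimal policy for the reward $r(s,a)\sum_gw_t(g)\kappa_g\,g(s)$ given by backward induction, with ties broken lexicographically.

Then $\sum_gw_t(g)U^g(\pi_t)\ge\mathrm{OPT}\sum_gw_t(g)$, so the total weight shrinks by a factor of at least $1-\eta\,\mathrm{OPT}$ in each round. Using $\ln(1-y)\ge-y-y^2$ for $0\le y\le1/2$, we obtain, for every $g$,
$$\exp\!\Big(-\eta\sum_tU^g(\pi_t)-\eta^2T\Big)\le w_{T+1}(g)\le|\mathcal G|\,e^{-\eta T\cdot\mathrm{OPT}} .$$
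The uniform mixture therefore has value at least $\mathrm{OPT}-2\eta\ge\mathrm{OPT}-\epsilon$.

For a deterministic policy, $U^g$ is a dyadic number whose bit length is polynomial in the instance size and independent of $t$. Hence all weights, rewards and value functions above have polynomial bit length.

Each is computed by loops over polynomial-length indices and recursive calls. An action of $\pi_t$ at step $h$ calls value functions at step $h+1$ and the weights $w_t$. The weights in turn call evaluations of earlier policies. The recursion has depth $O(TH)$, and each call stores polynomially many bits. A final loop over groups computes the value of the mixture. ∎

### A.6 Proof of Theorem 3.10

**Correctness.** Let $\mathcal W=\{w:\mathcal G_k\to[0,1/\delta]:\ \mathbb Ew=1\}$, and write $U_t(g)=U^g(\pi_t)$. The mean of $w_t^\tau$ is continuous in $\tau$. It is at most $1$ at $\tau=0$ and at least $1$ at $\tau=\eta T$. So some $\tau_t\in[0,\eta T]$ gives $w_t:=w_t^{\tau_t}\in\mathcal W$.

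By the first-order optimality conditions, $w_t$ minimizes $\mathbb E[w(\ln w+\eta\sum_{t'<t}U_{t'})]$ over $\mathcal W$. On $\mathcal W$, the regularizer $\mathbb E[w\ln w]$ lies in $[0,\ln(1/\delta)]$ and is $1$-strongly convex in $L_1$. The regret bound for follow-the-regularized-leader [Shalev-Shwartz, 2012] gives
$$\frac1T\sum_t\mathbb E[w_tU_t]\le\min_{w\in\mathcal W}\frac1T\sum_t\mathbb E[wU_t]+\frac{\ln(1/\delta)}{\eta T}+\eta .\tag{3}$$

Since $w_t^\tau$ is pointwise monotone in $\tau$, step 2 ensures $\mathbb E|\hat w_t-w_t|\le\eta$. Choosing a uniform group and then a uniform member is equivalent to choosing a uniform individual and then a uniform group containing it. Therefore, for every $\pi$,
$$\mathbb E_g[\hat w_t(g)U^g(\pi)]=\mathbb E_x[W_t(x)p_\pi(x)].$$
As $0\le W_t\le1/\delta$, the policy $\pi_t$ maximizes this quantity to within $2\eta+\eta\delta\cdot(1/\delta)=3\eta$. Comparing with a minimax policy gives
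$$\mathbb E[w_tU_t]\ge(1-\eta)\mathrm{OPT}-4\eta\ge\mathrm{OPT}-5\eta .$$

By (3), the returned mixture satisfies $\mathbb E_g[w(g)U^g(\pi)]\ge\mathrm{OPT}-7\eta$ for every $w\in\mathcal W$. If at least a $\delta$ fraction of the groups had $U^g(\pi)<\mathrm{OPT}-8\eta$, their normalized indicator would lie in $\mathcal W$ and contradict this bound.

**Running time.** To sample a group containing $x$, fix $k$ random coordinates of $x$. To obtain an unbiased estimate of $U^g(\pi_{t'})$, draw $y\in g$, run $\pi_{t'}$ from a random member of the orbit of $y$, and check whether $y$ is served.

The weight $w_t^\tau(g)$ is bounded by $1/\delta$ and is $(\eta/\delta)$-Lipschitz in $\sum_{t'<t}U^g(\pi_{t'})$. By Hoeffding's inequality, the estimates in step 4 need $M=\mathrm{poly}(1/(\epsilon\delta))$ runs of earlier policies.

For step 2, search a grid of spacing $\eta/8$ in $[0,\eta T]$. Adjacent grid points have means within a factor $e^{\eta/8}$, so some grid point has mean within $\eta/4$ of $1$. Estimate all the means to within $\eta/4$, with total failure probability at most $1/(3T)$, and choose the one closest to $1$. This also takes $\mathrm{poly}(1/(\epsilon\delta))$ runs of earlier policies.

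The recursion has depth $T$, so the total time is the instance size to a constant power, multiplied by $M^{O(T)}$. ∎

### A.7 Proof of Proposition 3.11

We use the following theorem of Stockmeyer [1985]. The number of accepting inputs of a circuit with $O$-gates can be estimated within a factor of $2$ in deterministic polynomial time, given a $\Sigma_2^O$ oracle.

Put $B=2^{\lfloor cd\rfloor}$ and $T=\lceil3/(c\epsilon)\rceil$. Call $1-U^g$ the *loss* of $g$. By assumption, some policy has loss at most $1/B$ on every group.

Start with unit weights on the groups. In round $t$, estimate for each individual the total weight of the groups containing it, within a factor of $2$. In each pair, $\pi_t$ serves the member with the larger estimate, breaking ties lexicographically. Its weighted loss is within a factor of $4$ of the minimum. It is therefore at most $4/B$ times the total weight.

Next, *flag* each group whose loss under $\pi_t$, estimated within a factor of $2$, exceeds $\epsilon$. Multiply the weight of each flagged group by $B$. Flagged groups have loss at least $\epsilon/2$, so they hold at most an $8/(\epsilon B)$ fraction of the weight. The total weight thus grows by a factor of at most $1+8/\epsilon$ per round.

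Since $|\mathcal G_k|\le3^d$, for large $d$ each group is flagged at most
$$\frac{d\ln3+T\ln(1+8/\epsilon)}{\ln B}\le\frac3c\le\epsilon T$$
times. In every other round its loss is at most $2\epsilon$. So its loss under the uniform mixture is at most $3\epsilon$.

Each round adds a constant number of levels of PH to the computation of the policies, and $T$ is constant. An oracle for one fixed level of PH therefore computes all their actions. ∎
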